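# Homicidal Chauffeur Reach-Avoid Games: A Monotonicity Approach to the Pursuit Winning Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the one-pursuer winning theorem of Yan, Duan, Zou, He, Shi and Bullo for planar Homicidal Chauffeur reach-avoid games. A Dubins-car pursuer, which observes the current velocity of a slower simple-motion evader, guards a convex region by steering towards an interception point. We bound the turning rate of the direction to this point by a sign argument, in which the goal region enters only through the monotonicity of its normals. One monotone quantity then proves the theorem. The proof covers every closed convex goal region and every speed ratio $\alpha>1$, provided that the capture radius exceeds $\alpha/(\alpha-1)$ times the minimum turning radius and the initial safe distance exceeds an explicit threshold. Wherever the original theorem applies, this threshold is less than half of the original one. We also prove that the two-pursuer states identified by the same authors are winning. For this we use a different strategy, since their two-pursuer feedback can violate the turning constraint.

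*Key words:* reach-avoid games; differential games; Homicidal Chauffeur; Cartesian oval; convexity.

## 1 Introduction

*Problem motivation and description:* A pursuer that can turn instantly guards a convex region by heading for the interception point. This is the point nearest to the region among those that the evader can reach before capture. A car can follow this rule only if the required direction turns slowly enough, and only after it has corrected its initial heading. We bound both the turning rate and the cost of this correction.

*Literature review:* The Homicidal Chauffeur game and the rule above are due to Isaacs (1965), and the classical game was solved by Merz (1971). Yan et al. (2022) analysed the rule for simple-motion pursuers with capture radii. Yan et al. (2024a) adapted it to a Dubins car guarding a half-plane, using Apollonius circles and a strategy that first turns and then tracks.

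The closest work is Yan et al. (2024b), which treats smooth compact convex goal regions and introduces the enclosure region pursuit (ERP) winning. Its central result, Theorem 3, gives parameters, states and a strategy with which one pursuer wins. The proof computes the velocity of the interception point from the Hessian of the function defining the goal region. It bounds this velocity through seven auxiliary quantities, using $\alpha>3$, and then invokes a separate steering theorem. We know of no other proof.

Three recent papers contain ideas related to ours. Zhao and Ji (2026) prove convexity of the enclosure region by squaring its defining inequality, as we do in Lemma 1, and derive coalition bounds from Helly's theorem. Ivanov and Koshkin (2026), for simple-motion players, confine the enclosure regions to tangent half-spaces. They also observe that the interception point of two pursuers need not be locally Lipschitz. Both ideas appear in Section 5. Patra et al. (2026) integrate the loss caused by a heading error in order to bound a capture time, in a game with no goal region.

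*Contributions:* The game, the notion of ERP winning and the one-pursuer strategy are those of Yan et al. (2024b), but none of their results is used. The contributions are as follows:

1. For one faster pursuer and any closed convex goal region, we bound the turning rate of the interception direction while the safe distance is positive (Lemma 2). The proof neither solves for the velocity of the interception point nor estimates its size.
2. From this bound and one monotone quantity we obtain a winning theorem for $\alpha>1$ and $r/\kappa>\alpha/(\alpha-1)$, where $r$ and $\kappa$ are the capture and turning radii (Theorem 1). It contains their Theorem 3, including its strategy (Corollary 1).
3. For coalitions whose members satisfy the same parameter condition, we reduce the game to one-pursuer games with half-plane goals (Theorem 2). This recovers the winning states of their Theorem 4 (Corollary 2). The feedback stated in that theorem is not always admissible (Remark 2).

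*Paper organization:* Section 2 states the problem. Sections 3 and 4 contain the proof for one pursuer. Section 5 treats coalitions, and Section 6 concludes.

*Notation:* We write $x\cdot y$ for the inner product, $|x|$ for the Euclidean norm, and $x^\perp$ for the counterclockwise rotation of $x$ by $\pi/2$. Players are identified with their positions. Theorem numbers and formulas of Yan et al. (2024b) refer to the arXiv version.

## 2 Problem Statement

### 2.1 Homicidal Chauffeur reach-avoid games

The pursuer $P$, with heading $\theta$, and the evader $E$ move in $\mathbb R^2$ according to

$$
\dot P=v_P(\cos\theta,\sin\theta),\qquad \dot\theta=v_Pu/\kappa,\qquad |u|\le1,\qquad |\dot E|\le v_E. \tag{1}
$$

Here $\kappa>0$ and $\alpha=v_P/v_E>1$. Capture occurs when $|P-E|\le r$, where $r>0$, and we only consider states before capture. The goal region $\Omega$ is nonempty, closed and convex. The function $h(x)=\operatorname{dist}(x,\Omega)$ is convex, and outside $\Omega$ it is continuously differentiable with $|\nabla h|=1$.

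### 2.2 Information structure

The pursuer knows the state and the current velocity $\dot E$. The evader may follow any $v_E$-Lipschitz path. Inputs are measurable, and differential equations hold almost everywhere (a.e.).

### 2.3 Enclosure region pursuit winning

**Definition 1** (Safe distance and ERP winning). The *enclosure region* and the *safe distance* are

$$
\mathbb E=\{x:|x-P|\ge\alpha|x-E|+r\},\qquad \varrho=\operatorname{dist}(\mathbb E,\Omega).
$$

A state is *ERP winning* if some strategy keeps $\varrho>0$ until capture against every evader path. Such a strategy is an *ERP winning strategy*.

Since $E\in\mathbb E$, such a strategy keeps the evader out of $\Omega$. Let $\mathcal O$ be the set of pairs $(P,E)$ with $|P-E|>r$ and $\varrho>0$. On $\mathcal O$, the *interception point* $I$ is the minimiser of $h$ over $\mathbb E$, which is unique by Lemma 1 below. Put

$$
D=|I-P|,\quad d=|I-E|,\quad p=\frac{I-P}{D},\quad q=\frac{I-E}{d},\quad n=\nabla h(I).
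$$

Let $\sigma$ be the polar angle of $p$, and let $\psi\in[0,\pi]$ be the angle between $\dot P$ and $p$. The strategy of Yan et al. (2024b) is

$$
u=\begin{cases}\dfrac{\kappa}{v_PD}\;p^\perp\cdot\dot I,&\psi=0,\\[2mm] \operatorname{sgn}\sin(\sigma-\theta),&\psi>0.\end{cases} \tag{2}
$$

At $\psi=\pi$, where both turns are equally short, we take $u=1$. Lemma 3 expresses $\dot I$ through the state and $\dot E$ for the goal regions that they consider.

## 3 The Interception Point

### 3.1 Optimality conditions

**Lemma 1** (Interception point). *The region $\mathbb E$ is compact and convex, with $E$ in its interior, and $\varrho$ is continuous in $(P,E)$. On $\mathcal O$, the point $I$ is unique and continuous, and*

$$
D=\alpha d+r,\qquad p-\alpha q=\delta n,\qquad \alpha-1\le\delta\le\alpha+1. \tag{3}
$$

*Proof.* We have $\mathbb E=\{F\le0\}$ with $F(x)=(\alpha|x-E|+r)^2-|x-P|^2$. This function is $(\alpha^2-1)|x|^2+2\alpha r|x-E|$ plus an affine function, so it is strictly convex. Also $F(E)<0$, and $(\alpha-1)|x-E|\le|P-E|$ on $\mathbb E$. Thus $\mathbb E$ is compact, convex and equal to the closure of $\{F<0\}$. Since $F$ is continuous in $(x,P,E)$, the set $\mathbb E$ varies continuously in the Hausdorff distance. Hence $\varrho$ is continuous.

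Let $\varrho>0$. No minimiser of $h$ over $\mathbb E$ is interior, because $\nabla h\ne0$. The midpoint of two distinct minimisers would be an interior minimiser. So $I$ is unique, hence continuous, and it lies on the boundary. The gradient of $|x-P|-\alpha|x-E|$ at $I$ is $p-\alpha q$, whose norm lies in $[\alpha-1,\alpha+1]$. The Lagrange condition now gives (3). $\square$

Let $e=n^\perp$. By (3), the vectors $p$ and $\alpha q$ have the same $e$-component, so we can write

$$
p=an+se,\qquad \alpha q=-bn+se,\qquad a+b=\delta,\qquad a^2+s^2=1,\qquad b^2+s^2=\alpha^2. \tag{4}
$$

In particular $(b-a)\delta=b^2-a^2=\alpha^2-1>0$, and so $b>|a|$.

### 3.2 Turning rate of the interception direction

**Lemma 2** (Turning rate). *The map $(P,E)\mapsto I$ is locally Lipschitz on $\mathcal O$. Along every Lipschitz motion in $\mathcal O$ with $|\dot P|\le v_P$ and $|\dot E|\le v_E$, we have a.e.*

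$$
\delta\dot\varrho=p\cdot\dot P-\alpha q\cdot\dot E,\qquad D|\dot\sigma|\le\frac{\alpha}{\alpha-1}\,v_P. \tag{5}
$$

*Proof.* We linearise (3), and use the convexity of $\Omega$ to obtain one sign condition. Both the Lipschitz property and the bound follow from that condition.

The quantities $D,d,p,q$, $\delta=|p-\alpha q|$ and $n=(p-\alpha q)/\delta$ are smooth functions of $Z=(P,E,I)$. Call $(\dot P,\dot E,\dot I)$ a *velocity* at $Z$ if it is a limit of quotients $(Z_j'-Z_j)/\varepsilon_j$, where $\varepsilon_j>0$ and $Z_j,Z_j'$ tend to $Z$ on the graph of $I$. The chain rule applies to such limits, and dots denote the resulting derivatives. Write $\dot I=\eta n+\tau e$, let $\varphi$ be the polar angle of $q$, and put $L=\alpha d<D$.

*Step 1: the sign condition.* Differentiating $D=\alpha d+r$ gives $p\cdot(\dot I-\dot P)=\alpha q\cdot(\dot I-\dot E)$, that is,

$$
\delta\eta=p\cdot\dot P-\alpha q\cdot\dot E. \tag{6}
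$$

Since $p^\perp=ae-sn$ and $\alpha q^\perp=-be-sn$,

$$
\begin{aligned}
D\dot\sigma&=p^\perp\cdot(\dot I-\dot P)=a\tau-X,& X&:=s\eta+p^\perp\cdot\dot P,\\
L\dot\varphi&=\alpha q^\perp\cdot(\dot I-\dot E)=-b\tau-Y,& Y&:=s\eta+\alpha q^\perp\cdot\dot E.
\end{aligned} \tag{7}
$$

The $e$-component of the derivative of $p-\alpha q=\delta n$ is

$$
a\dot\sigma+b\dot\varphi=\delta\,e\cdot\dot n. \tag{8}
$$

On the graph of $I$ we have $n=\nabla h(I)$. The gradient of a convex function is monotone, so $\dot n\cdot\dot I\ge0$. As $\dot n$ is parallel to $e$, this says that

$$
\tau\,(a\dot\sigma+b\dot\varphi)\ge0. \tag{9}
$$

*Step 2: the Lipschitz property.* If $\dot P=\dot E=0$, then $\eta=X=Y=0$, and (9) reads $\tau^2(a^2/D-b^2/L)\ge0$. Since $|a|<b$ and $L<D$, this forces $\dot I=0$. If $I$ were not Lipschitz near a point, the normalisation $\varepsilon_j=|I_j'-I_j|$ would produce a velocity with $\dot P=\dot E=0$ and $|\dot I|=1$. So $I$ is locally Lipschitz.

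Along a motion, $Z$ is therefore differentiable a.e., and its derivative is a velocity. Since $\dot\varrho=n\cdot\dot I=\eta$, equation (6) is the first part of (5).

*Step 3: the bound.* We distinguish two cases by the sign of $a\tau\dot\sigma$.

Suppose that $a\tau\dot\sigma\le0$. Then (7) gives $D|\dot\sigma|\le|X|$. By (6),

$$
X=(p^\perp+mp)\cdot\dot P-m\alpha q\cdot\dot E,\qquad m:=\frac s\delta=\frac{s(b-a)}{\alpha^2-1}.
$$

The number $s(b-a)$ is the inner product of $(s,-a)$ and $(b,s)$, which have norms $1$ and $\alpha$. Hence $|m|\le\alpha/(\alpha^2-1)$, and so $\sqrt{1+m^2}\le\alpha^2/(\alpha^2-1)$. Therefore

$$
|X|\le\frac{\alpha^2+\alpha}{\alpha^2-1}\,v_P=\frac{\alpha}{\alpha-1}\,v_P .
$$

Suppose that $a\tau\dot\sigma>0$. Multiplying (9) by $a\dot\sigma/\tau>0$ gives $ab\dot\sigma\dot\varphi\ge-a^2\dot\sigma^2$. Hence, by (7),

$$
(\alpha^2-1)D\dot\sigma^2\le(b^2D-a^2L)\dot\sigma^2\le b\dot\sigma\,(bD\dot\sigma+aL\dot\varphi)=-b\dot\sigma\,(bX+aY).
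$$

By (6) and $a+b=\delta$,

$$
bX+aY=(bp^\perp+sp)\cdot\dot P+\alpha(aq^\perp-sq)\cdot\dot E.
$$

The two bracketed vectors have norms $\alpha$ and $1$, so $|bX+aY|\le(\alpha+1)v_P$. With $b\le\alpha$, we again obtain $D|\dot\sigma|\le\alpha v_P/(\alpha-1)$. $\square$

## 4 ERP Winning Conditions for One Pursuer

### 4.1 Winning parameters, states and strategy

**Theorem 1** (ERP winning for one pursuer). *Let $\Omega$ be nonempty, closed and convex. Suppose that*

$$
\alpha>1,\qquad \frac r\kappa>\frac\alpha{\alpha-1},\qquad\text{and put}\quad \ell=\frac{r}{(\alpha-1)r/\kappa-\alpha}. \tag{10}
$$

*Suppose that initially $\varrho>0$ and*

$$
W:=\varrho-\ell(\psi-\sin\psi)>0.
$$

*Then, for every evader path, strategy (2) generates a trajectory with $|u|\le1$ up to capture, and $W$ is nondecreasing along every such trajectory. In particular $\varrho\ge W(0)>0$, so the state is ERP winning and (2) is an ERP winning strategy.*

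*Proof.* Put

$$
\omega=\frac{v_P}{\kappa}-\frac{\alpha v_P}{(\alpha-1)r}>0,\qquad\text{so that}\quad \ell\omega=\frac{v_P}{\alpha-1}.
$$

Since $D>r$, Lemma 2 gives $|\dot\sigma|\le v_P/\kappa-\omega$ while $(P,E)\in\mathcal O$. Where $\psi>0$, the pursuer turns towards $p$ at rate $v_P/\kappa$, so $\dot\psi\le-\omega$ a.e. there. (The times with $\psi=\pi$ form a null set, since $\dot\theta\ne\dot\sigma$ at almost all of them.) By (5) and (3),

$$
\dot\varrho\ge-\frac{v_P(1-\cos\psi)}{\delta}\ge-\ell\omega(1-\cos\psi).
$$

Hence $\dot W=\dot\varrho-\ell(1-\cos\psi)\dot\psi\ge0$ a.e., including where $\psi=0$. As $W$ is locally Lipschitz, $\varrho\ge W\ge W(0)>0$. By the continuity of $\varrho$, the pair $(P,E)$ can leave $\mathcal O$ only through capture.

It remains to exhibit a trajectory. If $\psi(0)>0$, hold $u$ at its initial value $\pm1$ until $\psi=0$. This agrees with (2), because $\psi$ strictly decreases and the sign of $\sin(\sigma-\theta)$ does not change. From then on, let $P$ solve $\dot P=v_P\,p(P,E(t))$, whose right-hand side is locally Lipschitz in $P$ by Lemma 2, and set $\theta=\sigma$. This is a motion of (1) with input $u=\kappa\dot\sigma/v_P$, and $|u|<1$. Since $p^\perp\cdot\dot P=0$, we have $D\dot\sigma=p^\perp\cdot\dot I$, so this input is the first line of (2). $\square$

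**Corollary 1** (Yan et al., 2024b, Theorem 3). *Suppose that*

$$
\alpha>3,\qquad \frac r\kappa>\mathrm{CM}_1(\alpha):=1+\frac{3\alpha^2+4\alpha-3}{(\alpha-1)^2(\alpha-3)}, \tag{11}
$$

*and that the initial state satisfies*

$$
\varrho>\frac{2\pi r/(\alpha-1)}{r/\kappa-\mathrm{CM}_1(\alpha)}. \tag{12}
$$

*Then the state is ERP winning and (2) is an ERP winning strategy.*

*Proof.* Since $3\alpha^2+4\alpha-3>3(\alpha-1)^2$,

$$
\mathrm{CM}_1(\alpha)>1+\frac3{\alpha-3}>\frac\alpha{\alpha-1}. \tag{13}
$$

So (10) holds, and

$$
\ell(\psi-\sin\psi)\le\pi\ell=\frac{\pi r/(\alpha-1)}{r/\kappa-\alpha/(\alpha-1)}.
$$

This is less than half of the right-hand side of (12), and Theorem 1 applies. $\square$

For example, take $\alpha=5$, $r=7.31$ and $\kappa=1.5$, as in the first simulation of Yan et al. (2024b). The threshold in (12) is about $11.5$, while $\pi\ell$ is about $1.6$.

### 4.2 Closed form of the strategy

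The proof above needs no formula for $\dot I$. The original theorem includes one, which we now derive.

**Lemma 3** (Velocity of the interception point). *Let $\Omega=\{g\le0\}$ with $g$ twice differentiable. Suppose that $\nabla g\neq0$ at the point $G=I-\varrho n$ of $\Omega$ nearest to $I$. Let $\chi=e\cdot\nabla^2g(G)e/|\nabla g(G)|\ge0$ be the curvature of $\partial\Omega$ there, and put*

$$
k=\frac{\chi}{1+\varrho\chi},\qquad w=\frac aD\,p^\perp+\frac bd\,q^\perp-\delta k\,e.
$$

*Then, at almost every time with $\psi=0$,*

$$
\dot I=\frac{(\alpha q\cdot\dot E-v_P)\,w^\perp+(\delta b/d)\,(q^\perp\cdot\dot E)\,e}{\delta\;w\cdot e}. \tag{14}
$$

*Proof.* The projection $G$ is locally Lipschitz in time, and $\dot G$ is parallel to $e$. Differentiating $n=\nabla g(G)/|\nabla g(G)|$ and $I=G+\varrho n$ gives $e\cdot\dot n=\chi\,e\cdot\dot G$ and $\tau=(1+\varrho\chi)\,e\cdot\dot G$. Hence $e\cdot\dot n=k\tau$. With $\dot P=v_Pp$, equations (6) and (8) become

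$$
\delta\,n\cdot\dot I=v_P-\alpha q\cdot\dot E,\qquad w\cdot\dot I=(b/d)\,q^\perp\cdot\dot E.
$$

Since $w\cdot e=a^2/D-b^2/L-\delta k<0$, their unique solution is (14). $\square$

**Remark 1.** Formula (14) is the one derived in the proof of Theorem 3 of Yan et al. (2024b), where $\boldsymbol a_1=-w$ and $d_f=\delta$. The statement of that theorem has a misprint in the matrix $A$. In their notation, the factor $\boldsymbol e^{\circ}_{IE}\boldsymbol e_{IE}^\top$ should be $-\boldsymbol e_{IE}\boldsymbol e_{IE}^{\circ\top}$, as their own derivation shows. If $g$ is smooth and the evader's input is piecewise smooth, then (14) shows that the pursuer's input is piecewise smooth as well.

## 5 ERP Winning Conditions for Pursuit Coalitions

This section is not needed for Corollary 1. Consider a finite coalition of pursuers $P_i$, $i\in c$, against one evader, and mark the quantities of $P_i$ by the index $i$. The enclosure region is now $\mathbb E_c=\bigcap_{i\in c}\mathbb E_i$, and $\varrho_c=\operatorname{dist}(\mathbb E_c,\Omega)$. ERP winning means that $\varrho_c$ stays positive until the first capture.

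**Theorem 2** (ERP winning for a coalition). *Suppose that every pursuer satisfies (10), and put $\gamma_i=\sqrt{1-\alpha_i^{-2}}$. If initially*

$$
\varrho_c>\max_{i\in c}\frac{\pi\ell_i}{\gamma_i},
$$

*then the state is ERP winning. It suffices that at most two pursuers play (2), each with $\Omega$ replaced by a half-plane determined by the initial state.*

*Proof.* All points and vectors below are fixed at time $0$, and $\varrho_0$ is the initial value of $\varrho_c$. Let $I$ minimise $h$ over $\mathbb E_c$, and put $n=\nabla h(I)$ and $q=(I-E)/|I-E|$. For $I\in\partial\mathbb E_i$, let $n_i$ be the inner unit normal of $\mathbb E_i$ at $I$. Since $E$ is interior to every $\mathbb E_i$, the Karush–Kuhn–Tucker conditions give

$$
n=\sum_{i\in\bar c}\mu_in_i,\qquad \mu_i>0,
$$

for a set $\bar c$ of such indices. By Carathéodory's theorem for cones in the plane, we may take $|\bar c|\le2$.

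Assign to $P_i$, $i\in\bar c$, the goal region

$$
H_i=\{x:n_i\cdot(x-I)\le-\gamma_i\varrho_0\}.
$$

In this one-pursuer game, the interception point is $I$ and the safe distance is $\gamma_i\varrho_0>\pi\ell_i$. By Theorem 1, $P_i$ keeps $\mathbb E_i(t)$ disjoint from $H_i$.

By (4), $-q\cdot n_i=b_i/\alpha_i\ge\gamma_i$, and so $\sum\mu_i\gamma_i\le-q\cdot n\le1$. Every $x\in\mathbb E_c(t)$ therefore satisfies

$$
n\cdot(x-I)>-\varrho_0\sum_{i\in\bar c}\mu_i\gamma_i\ge-\varrho_0.
$$

On the other hand, $n\cdot(x-I)\le-\varrho_0$ on $\Omega$. Thus the compact set $\mathbb E_c(t)$ misses $\Omega$. $\square$

**Corollary 2** (Winning states of Yan et al., 2024b, Theorem 4). *Let two pursuers each satisfy (11), and put $\mathrm{CM}_2=\min_i\mathrm{CM}_1(\alpha_i)$. If initially*

$$
\varrho_c>\min_{j}\max_{i}\frac{2\pi r_i\,v_{P_j}/\big((\alpha_j-1)v_{P_i}\big)}{r_i/\kappa_i-\mathrm{CM}_2}, \tag{15}
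$$

*then the state is ERP winning.*

*Proof.* Put $z_i=r_i/\kappa_i-1$. Since $v_{P_j}/v_{P_i}=\alpha_j/\alpha_i$ and $\mathrm{CM}_2>1$, the right-hand side of (15) exceeds $\max_i2\pi r_i/(\alpha_iz_i)$. By (13), $1<(\alpha_i-3)z_i/3$, so

$$
\ell_i=\frac{r_i}{(\alpha_i-1)z_i-1}<\frac{3r_i}{2\alpha_iz_i}.
$$

Also $\gamma_i>\sqrt8/3>3/4$. Hence $\pi\ell_i/\gamma_i<2\pi r_i/(\alpha_iz_i)$, and Theorem 2 applies. $\square$

The other case of their Theorem 4, in which one pursuer wins alone, follows from Corollary 1 because $\mathbb E_c\subset\mathbb E_i$.

**Remark 2** (Tracking the common interception point). Their Theorem 4 also asserts that both pursuers can play (2) with $I$ the interception point of $\mathbb E_c$. This law can demand $|u_i|>1$, so we do not prove that assertion. The cause is the loss of Lipschitz continuity noted by Ivanov and Koshkin (2026).

Take two identical pursuers satisfying (11), both heading towards the origin, with

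$$
E=(0,1),\qquad P_1=-P_2=-(\alpha+r)(\sin\varepsilon,\cos\varepsilon),\qquad 0<\varepsilon<\pi/2.
$$

Let $\Omega$ be a disc with highest point $(0,-\varrho_0)$. The boundaries of both enclosure regions pass through the origin, where $q=(0,-1)$ and $p_2=-p_1$. The inner normals $p_i-\alpha q$ sum to $(0,2\alpha)$, and neither is vertical. Hence $I$ is the origin, $\varrho_c=\varrho_0$, and removing either pursuer lowers the safe distance. For large $\varrho_0$, all hypotheses of their theorem hold.

If $\dot E=0$, the equations $(p_i-\alpha q)\cdot\dot I=v_P$ give $\dot I=v_E(-\cot\varepsilon,1)$. The law then prescribes

$$
|u_i|=\frac{\kappa}{\alpha(\alpha+r)\sin\varepsilon},
$$

which exceeds $1$ for small $\varepsilon$.

## 6 Conclusion

We proved the one-pursuer winning theorem for Homicidal Chauffeur reach-avoid games from one sign condition and one monotone quantity. The proof needs no smoothness of the convex goal region, and it applies whenever $\alpha>1$, $r/\kappa>\alpha/(\alpha-1)$ and the initial safe distance exceeds $\ell(\psi-\sin\psi)$. Fixed half-plane goals carry the result over to coalitions. These conditions are sufficient, and we do not claim that they are necessary. Determining the exact set of ERP winning states is a natural next question.
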